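# How Long Does a Trend–Seasonality Decomposition Stay Identified?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian decomposition models such as BASTION let the trend and the seasonal components change abruptly. We ask how many changes it takes to move a pattern permanently from one component to another without altering the data, and how soon random changes do so. For a second-difference trend and seasonal periods $k_1,\dots,k_P$, the first answer is exactly

$$d=\min\Big\{\min_j\,(k_j+2),\ \min_{i<j}\frac{k_i+k_j}{\gcd(k_i,k_j)}\Big\}.$$

The same integer governs the second. Under horseshoe innovations with $d\ge5$, the best achievable squared error for the $n$-cycle change of the worst seasonal component has order $\sqrt n+n/d$, even without noise. This is also the Gaussian order. If innovations are instead nonzero with a small probability $p$, noiseless data determine the change exactly for $\Theta(1/p)^{d-1}$ cycles and no longer. With noise, the error is proportional to the noise level, down to a floor exponentially small in $d$. All constants are independent of the periods.

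## 1 Introduction

A time-series decomposition is usually read one component at a time. An analyst wants to know, for example, whether the July effect has grown over twenty years or whether the growth belongs to the trend. Only the sum is observed, so the answer depends on how the components are assumed to evolve.

Cho and Matteson (2026) show that a quadratically penalized decomposition is unique exactly when the kernels of the penalty operators are linearly independent. Their model, BASTION, then replaces the quadratic penalties by horseshoe priors (Carvalho et al., 2010) in order to accommodate abrupt changes. This raises a question that kernels do not settle. A level shift in the trend is indistinguishable from equal shifts in all twelve monthly effects. A centering constraint fixes one constant for the whole record, but such an exchange can occur in any year. **How long do the components stay separated, and do heavy tails or sparsity extend that time?**

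In this paper, we answer the question for any number of seasonal periods. We find the exact cost $d$ of a permanent exchange. We then prove matching upper and lower bounds, over all estimators, for continuous and for sparse innovations. The horseshoe, despite its pole at zero and its infinite variance, leaves the components as confounded as a Gaussian does, up to constants. Exact zeros keep noiseless components separated for a time exponential in $d$.

Section 2 discusses earlier work. Section 3 sets up the problem and computes $d$. Section 4 treats random innovations, and Section 5 gives examples. Full proofs are in Appendix A.

## 2 Related Work

The closest earlier result is due to Pierce (1979), who showed that linear signal extraction has no finite mean squared error when the components share a unit root; see also Bell (1984). That theory concerns Gaussian models or linear filters. It gives no bound for the nonlinear smoothers used with heavy-tailed innovations since Kitagawa (1987). Recent work estimates changepoints jointly with seasonality (Grantham et al., 2026) or removes the level ambiguity by normalization (Saad and Walker, 2026). We know of no earlier bounds on the separation of evolving components under horseshoe or spike-and-slab innovations.

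We borrow several ideas from other fields.

- Our lower bound is a Mermin–Wagner argument, as used for synchronization with smooth noise by Abbe et al. (2018). Splitting a singular density into a smooth part and a rare rough part follows Ioffe et al. (2002). Adapting the perturbation to the rough set follows Richthammer (2007) and Miłoś and Peled (2015).
- Our upper bounds start from the cluster argument for sparse parity checks of Kovalev and Pryadko (2013) and Gottesman (2014). Candès and Randall (2008) treat gross and small real errors together, under isometry conditions that we do not assume.
- Theorem 1 is related to the periodicity theorem of Fine and Wilf (1965). Lemma 1 uses the standard induction for the distance of Reed–Muller and abelian codes (cf. Berman, 1967).

## 3 Decomposition as a Decoding Problem

Fix distinct periods $k_1,\dots,k_P\ge2$, and let $B$ be the backshift operator. For $t\in\mathbb Z$ we observe

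$$y_t=T_t+\sum_{j=1}^P S_{j,t}+\epsilon_{*,t},$$

where the irregular term $\epsilon_*$ collects the remainder and the outliers. Put

$$D_0=(1-B)^2,\qquad D_j=1-B^{k_j},\qquad D_*=1.$$

The *innovations* are $\epsilon_0=D_0T$, $\epsilon_j=D_jS_j$ and $\epsilon_*$. They are indexed by *sites* $e=(j,t)$ with $j\in\{0,\dots,P,*\}$. These are the operators that BASTION's sampler uses after the first cycle.

Our target is the change in the $i$th seasonal component over $n\ge1$ cycles,

$$L=S_{i,nk_i}-S_{i,0}=\sum_{r=1}^n\epsilon_{i,rk_i}=:\langle\ell,\epsilon\rangle .$$

It does not depend on the constant used to center $S_i$. We write $L(w)=\langle\ell,w\rangle$.

Initial states are unknown. An *estimator* is therefore any measurable function of $y$ that is unchanged when an element of $\sum_{j=0}^P\ker D_j$ is added to $y$. It may use the entire record and the laws of the innovations. One such function, with $\Pi=D_0D_1\cdots D_P$, is

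$$z=\Pi y=\sum_j(\Pi/D_j)\,\epsilon_j=:M\epsilon .$$

Throughout, $C$ denotes a constant that depends only on $P$ and may change between occurrences.

### 3.1 Identifiability

An *ambiguity* is a finitely supported $w\ne0$ with $Mw=0$. Its *size* is its number of nonzero entries. Its *paths* are the solutions $u_j$ of $D_ju_j=w_j$ that vanish in the remote past. The condition $Mw=0$ says that $\sum_ju_j=0$, so adding $w$ to $\epsilon$ changes no estimator. We call $w$ *transient* if all its paths are finitely supported, and *persistent* otherwise.

**Theorem 1 (Separation number).** *The smallest size of a persistent ambiguity is*

$$d=\min\Big\{\min_j\,(k_j+2),\ \min_{i<j}\frac{k_i+k_j}{\gcd(k_i,k_j)}\Big\}.$$

*If an ambiguity has size $m<d$, each of its seasonal paths is nonzero at no more than $3m^2(2m)^P$ times.*

*Proof.* A nonzero sum of sequences with short periods cannot be sparse. This shows that no exchange among many components is cheaper than the best exchange between two. See Appendix A.2. ∎

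The second assertion makes the later bounds uniform. Fewer than $d$ changes can misallocate only a bounded number of seasonal values, however long the periods are.

### 3.2 The Gaussian Benchmark

Let $v=v_i(n)$ be the variance of $L$ given $z$ when $\epsilon_0,\dots,\epsilon_P$ are independent standard Gaussian white noises and $\epsilon_*=0$.

**Proposition 1 (Gaussian variance).** *With constants depending only on $P$,*

$$v_i(n)\asymp\sqrt n+\frac n{k_i}+n\sum_{j\ge1,\,j\ne i}\frac{k_i\gcd(k_i,k_j)}{k_i^2+k_j^2},\qquad \max_iv_i(n)\asymp\sqrt n+\frac nd .$$

*Proof.* This is a Wiener–Kolmogorov calculation; see Appendix A.3. ∎

## 4 Bayesian Perspective

From now on the innovations are independent, with one law for each component. For BASTION this means conditioning on the global scales. Lower bounds remain valid when any independent process is added to $y$, since we may condition on that process. They therefore cover stochastic volatility.

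A law is *spike-and-slab with rate $p$* if it is zero with probability $1-p$, and otherwise follows a continuous density that is positive at zero.

### 4.1 Global-Local Shrinkage Priors

The horseshoe has infinite Fisher information, so the usual information bounds say nothing about it. Its pole nevertheless gives no improvement in order.

**Theorem 2 (Lower bound).** *Fix $\gamma>0$. There are $c>0$ and $n_0$, depending only on $P$, $\gamma$ and the laws of $\epsilon_0,\dots,\epsilon_P$, such that every estimator $\hat L$ satisfies the following.*

1. *If these laws have densities that are continuous outside a finite set, then $\Pr(|\hat L-L|\le c\sqrt v)\le\gamma$ for all $n$, even when $\epsilon_*=0$.*
2. *If they are spike-and-slab, and $\epsilon_*$ has an independent $N(0,\sigma^2)$ summand with $0<\sigma\le1$, then $\Pr(|\hat L-L|\le c\sigma\sqrt v)\le\gamma$ for all $n\ge n_0$.*

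*Proof.* We modify the least favorable Gaussian perturbation so that it avoids the sites drawn from the rough part of the law. See Appendix A.4. ∎

The proof uses only transient ambiguities, which leave $y$ itself unchanged. It thus also applies to a model started at a finite time from a proper prior, provided the $n$ cycles lie far enough from the start.

### 4.2 Heavy Tails and Outliers

In the other direction, the Gaussian order is attainable under a moment condition that weakens as $d$ grows.

**Theorem 3 (Upper bound).** *There is $\delta_0=\delta_0(P)>0$ with the following property. Let $\alpha=9/(2d)$, $\lambda\ge0$ and $0<\delta\le\delta_0$. Suppose that at every site*

$$\mathbb E\big[(1+|\epsilon_e|)^\alpha\,;\ |\epsilon_e|>\lambda\big]\le\delta .$$

*Then some estimator satisfies, for all $s>0$,*

$$\Pr\Big(|\hat L-L|>s\,(\lambda+\delta^{d/100})\sqrt v\Big)\le \frac C{s^2}+C\delta^{3/2}.$$

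*Proof.* We remove the large innovations with a logarithmic penalty, then apply the Gaussian filter. In each cluster of errors, the $d-1$ largest are close to a transient ambiguity, which does not accumulate. The $d$th largest has finite variance. See Appendix A.5. ∎

Fix $\gamma\in(0,1/2)$. Let $\mathcal E_i(n)$ be the infimum of the radii $r$ for which some estimator has $\Pr(|\hat L-L|>r)\le\gamma$. In both corollaries, assume that $d\ge5$ and that all laws have a finite moment of order $0.9$. The implied constants depend on $P$, $\gamma$ and the laws, but not on $n$, the periods or $\sigma$.

**Corollary 3.1 (Continuous innovations).** *Under the hypothesis of Theorem 2(1),*

$$\mathcal E_i(n)^2\asymp v_i(n),\qquad \max_i\mathcal E_i(n)^2\asymp\sqrt n+n/d .$$

*This includes horseshoe innovations, with or without horseshoe+ outliers and Gaussian noise.*

**Corollary 3.2 (Sparse innovations with noise).** *Fix the slabs and take $p$ small enough. Let the trend and seasonal innovations be spike-and-slab with rate $p$. Let $\epsilon_*$ be $N(0,\sigma^2)$, with or without an added spike-and-slab outlier of rate $p$. For $p^{d/200}\le\sigma\le1$ and $n\ge n_0$,*

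$$\mathcal E_i(n)^2\asymp\sigma^2v_i(n),\qquad\max_i\mathcal E_i(n)^2\asymp\sigma^2(\sqrt n+n/d).$$

*Proof.* Both follow from Theorems 2 and 3; see Appendix A.6. ∎

These results also describe the posterior. Under the horseshoe, an interval of radius $c\sqrt v$ has expected posterior mass at most $\gamma$, wherever it is centered. A suitable interval that is wider by a constant factor has expected mass at least $1-\gamma$.

### 4.3 Exact Recovery

With sparse innovations and no noise, the components separate exactly.

**Theorem 4 (Exponential horizon).** *Let $\epsilon_0,\dots,\epsilon_P$ be spike-and-slab with rate $p\le p_0(P)$. Let $\epsilon_*$ be zero or spike-and-slab with the same rate. For every $i$, some estimator has*

$$\Pr(\hat L\ne L)\le Cp^2+n(Cp)^{d-1}.$$

*For some $i$, and some $c>0$ depending only on the slabs, every estimator has*

$$\Pr(\hat L\ne L)\ge1-\big(1-(cp)^{d-1}\big)^n .$$

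*Proof.* Recovery can fail only if the nonzero innovations cover all but at most one site of an ambiguity. Conversely, covering $d-1$ sites of a smallest persistent ambiguity can produce two comparably likely explanations. See Appendix A.7. ∎

## 5 Examples

The first three rows correspond to settings studied by Cho and Matteson (2026).

| Series | Periods | $d$ | Cheapest permanent exchange |
|---|---|---|---|
| Monthly airline traffic | 12 | 14 | a level shift, trend against yearly |
| Their first simulation | 12, 40 | 13 | a pattern of period 4, between the two seasons |
| Daily electricity demand | 7, 365 | 9 | a level shift, trend against weekly |
| Hourly data | 24, 168 | 8 | one hour of the day, daily against weekly |

Long periods need not separate well. Hourly data have the smallest $d$ in the table, because one change in the daily pattern can be imitated by seven changes in the weekly pattern.

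## 6 Conclusion

One integer controls how long evolving trend and seasonal components remain distinguishable. It enters the squared error as $n/d$ for continuous innovations, and it enters the horizon as an exponent for sparse ones.

The results have limits. They concern data generated from the stated laws, so they do not say that a horseshoe prior performs poorly on sparse data. The constants are not optimized. The upper bounds assume a two-sided record, and they cover neither stochastic volatility nor the horseshoe with $d\le4$. We have also not treated the variant that penalizes seasonal second differences at all times. The largest rate $p$ that permits an exponential horizon remains open.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

The matrix $M$ has integer entries, and its absolute row and column sums are at most $\Lambda=(P+2)2^{P+2}$. Every submatrix therefore has operator norm at most $\Lambda$.

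Call two distinct sites *adjacent* if their times differ by $c_0+\sum_jc_jk_j$ for integers $|c_0|\le2$ and $|c_j|\le1$. A *cluster* of a set of sites is a connected component in this graph. A row of $M$ *meets* a set if it has a nonzero entry there. We use two facts.

**(F1)** Sites in a common row of $M$ are adjacent. A ball of radius $r$ has at most $C(1+r)^{P+1}$ sites. Since degrees are bounded, at most $C^m$ connected sets of size $m$ contain a given site.

**(F2)** If an integer matrix has rank at most $m$ and norm at most $\Lambda$, its nonzero singular values are at least $\Lambda^{-m}$. Indeed, the product of their squares is, up to sign, a nonzero coefficient of an integer characteristic polynomial.

### A.2 Proof of Theorem 1

**Lemma 1.** *A nonzero finite sum $f$ of sequences with periods at most $g$ is nonzero on a set of density at least $1/g$.*

*Proof.* We induct on the number of primes dividing a common period $Q$, allowing real $g$. The case $Q=1$ is clear.

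Write $Q=q^aQ'$ with $q$ prime and $q\nmid Q'$, and view $f$ as a function $f(x,x')$ on $\mathbb Z_{q^a}\times\mathbb Z_{Q'}$. Let $q^b$ be its least period in $x$. If $b=0$, apply the induction hypothesis to $f(0,\cdot)$.

Otherwise, choose $x$ such that $f(x+q^{b-1},\cdot)-f(x,\cdot)$ is nonzero. Summands whose period is not divisible by $q^b$ cancel in this difference. The others have period at most $g/q^b$ in $x'$. By induction, the difference is nonzero for a fraction at least $q^b/g$ of the $x'$. For each such $x'$, the function $f(\cdot,x')$ is nonzero and $q^b$-periodic, so it is nonzero for a fraction at least $q^{-b}$ of the $x$. ∎

After the last entry of a finitely supported $w_j$, its path agrees with an element $\tilde u_j\in\ker D_j$, which we call its *tail*.

**Lemma 2.** *If the tails of $w_0,\dots,w_P$ sum to zero and are not all zero, then $w_0,\dots,w_P$ have at least $d$ nonzero entries in total.*

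*Proof.* The affine sequence $\tilde u_0$ is bounded, hence constant. If it is nonzero, $w_0$ has at least two entries, because a single entry produces a slope. For $j\ge1$, each phase modulo $k_j$ on which $\tilde u_j\ne0$ contains an entry of $w_j$.

If exactly one seasonal tail $\tilde u_j$ is nonzero, it equals the constant $-\tilde u_0$. This gives at least $k_j+2$ entries.

Otherwise, among the nonzero seasonal tails choose $i\ne j$ maximizing $g=\gcd(k_i,k_j)$. Average the identity $\tilde u_i=-\sum_{l\ne i}\tilde u_l$ over shifts by multiples of $k_i$. This writes $\tilde u_i$ as a sum of sequences with periods at most $g$. By Lemma 1, $w_i$ has at least $k_i/g$ entries. Likewise $w_j$ has at least $k_j/g$. ∎

*The minimum size.* By Lemma 2, persistent ambiguities have size at least $d$. The bound is attained by the paths

$$u_i=-u_0=\mathbf 1\{t\ge1\},\qquad\text{or}\qquad u_i=-u_j=\mathbf 1\{t\ge1,\ \gcd(k_i,k_j)\mid t\}\ \text{ with }k_i>k_j. \tag{1}$$

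In both cases the entries of $w$ are $\pm1$, their times lie in $[1,k_i]$, and $w_{i,k_i}=1$.

Every ambiguity has size at least 3. For persistent ones this follows from $d\ge3$. A transient one has at least two nonzero paths, and each path other than $u_*$ needs at least two entries.

*Small ambiguities.* Let $w$ have size $m<d$, and let $u_i(t)\ne0$ for a seasonal index $i$. We claim that some entry of $w$ occurs within time $(2m)^Pk_i$ of $t$.

Suppose not. On $I=[t,t+(2m)^Pk_i)$ we then have $u_*=0$, and each $u_j$ equals the tail $\tilde u_j$ generated by the entries before $t$.

Start with $Q=k_i$. While some $j$ satisfies $1<\operatorname{lcm}(Q,k_j)/Q<2m$, replace $Q$ by $\operatorname{lcm}(Q,k_j)$. The process ends with $Q\le(2m)^{P-1}k_i$. Put $J=\{0\}\cup\{j:k_j\mid Q\}$.

The interval $I$ contains $2m$ consecutive members of each class modulo $Q$. For $j\notin J$ these lie in distinct phases modulo $k_j$. Hence $\sum_{j\notin J}\tilde u_j$ is nonzero at no more than $m$ of them, and $\sum_{j\in J}\tilde u_j$ vanishes at two or more. The latter sum is affine on each class, so it vanishes identically. Since $i\in J$ and $\tilde u_i\neq0$, Lemma 2 applied to the components in $J$ gives $m\ge d$. This proves the claim.

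The time $t$ must also share its phase modulo $k_i$ with an entry of $w$. At most $3m^2(2m)^P$ times satisfy both conditions. ∎

We record a consequence.

**(F3)** At most $C^m$ connected sets of size $m$ contain the support of an ambiguity $w$ with size less than $d$ and $L(w)\ne0$.

Indeed, by (F1) there are at most $C^m$ connected sets of size $m$ up to time translation. Since $L(w)=u_i(nk_i)-u_i(0)$, the two conditions above leave at most $6m^2(2m)^P$ translates of each.

### A.3 Proof of Proposition 1

We work in $\ell^2$ over the sites with $j\ne*$. For $j\ge1$, let $G_{j,t}$ be the transient ambiguity with paths $u_j=-u_0=\mathbf 1_{\{t\}}$. Let $G$ be the matrix with these columns, and let $W$ be their closed span.

A vector $g$ is orthogonal to $W$ exactly when $D_j^\top g_j$ is the same for all $j$. In Fourier terms, this says $\hat g_j=\overline{(\Pi/D_j)}\,\hat h$ for some $\hat h\in L^2(\sum_j|\Pi/D_j|^2d\omega)$. Trigonometric polynomials are dense in that space, so $W^\perp$ is the closed span of the restricted rows of $M$. Hence $v=\|\operatorname{proj}_W\ell\|^2$.

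Projecting at each frequency gives

$$v=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{4\sin^2(nk_i\omega/2)}{|D_i|^2}\,\frac{\sum_{j\ne i}\rho_j}{1+\sum_{j\ne i}\rho_j}\,d\omega,\qquad\rho_j=\frac{|D_i|^2}{|D_j|^2}.$$

The last fraction lies between the maximum and the sum of the numbers $\rho_j/(1+\rho_j)$. Therefore

$$v\asymp\sum_{j\ne i}\int_{-\pi}^\pi\sin^2(nx/2)\,H_j(x)\,dx,$$

where $H_j(x)$ is the average of $(|D_i|^2+|D_j|^2)^{-1}$ over the $k_i$ solutions of $k_i\omega\equiv x \pmod{2\pi}$.

*The trend.* Comparing a monotone sum with its integral,

$$H_0(x)\asymp\frac1{k_i}\sum_{0\le r\le k_i/2}\frac1{x^2+(r/k_i)^4}\asymp\frac1{k_ix^2}+|x|^{-3/2}.$$

This contributes order $n/k_i+\sqrt n$.

*Another season.* Write $k_i/k_j=a/b$ in lowest terms, and let $[x]$ be the distance from $x$ to $2\pi\mathbb Z$. The angle $k_j\omega$ is uniform on the points $(bx+2\pi r)/a$, $r\in\mathbb Z_a$. Separating the point nearest to zero,

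$$H_j(x)\asymp\frac a{a^2x^2+[bx]^2}+R(x),\qquad 0\le R(x)\le \frac{C}{|x|}.$$

The term $R$ contributes $O(\log 2n)$. For $1\le|r|\le b$, the first term has integral $O(1/|r|)$ over the arc $|x-2\pi r/b|\le\pi/b$. These arcs contribute at most $C\sum_{r\le b}r^{-1}\min\{1,(nr/b)^2\}=O(\log2n)$.

On the central arc $|x|\le\pi/b$, the first term equals $a/((a^2+b^2)x^2)$. It contributes $O(na/(a^2+b^2))$, and this order is attained when $n\ge b$. When $n<b$, that quantity is at most $1$. Bounded and logarithmic terms are absorbed by $\sqrt n$, which proves the first formula.

For the second, note that $a/(a^2+b^2)\le2/(a+b)$ always, and $a/(a^2+b^2)\ge1/(a+b)$ when $a\ge b$. ∎

The projection formula has two further consequences.

**(F4)** Some finite combination $w$ of the $G_{j,t}$ has $\|w\|=1$ and $L(w)\ge\frac34\sqrt v$. Every $w'\in W$ satisfies $|L(w')|\le\sqrt v\,\|w'\|$.

**(F5)** For some finitely supported $h$, the vector $a=\ell-M^\top h$, taken over all sites, has $\|a\|^2\le34v$.

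For (F5), choose $h$ with $\sum_{j\ne*}\|a_j\|^2\le2v$, and use $a_*=D_0^\top a_0$.

### A.4 Proof of Theorem 2

*A shift inequality.* Let $w'$ be a fixed ambiguity with $L(w')\neq0$. Suppose each site in its support has a density $g_e$ with $J_e=\int((\sqrt{g_e})')^2<\infty$. Then

$$\Pr(|L-\hat L|\le r)\le\frac{3r}{|L(w')|}\Big(\sum_eJ_e\,w_e'^2\Big)^{1/2}. \tag{2}$$

To see this, take $s=3r/L(w')$. Adding $sw'$ to $\epsilon$ adds $3r$ to $L-\hat L$. The left side of (2) is at most $\Pr(L-\hat L\le r)-\Pr(L-\hat L+3r\le r)$, hence at most the total variation distance between $\epsilon$ and $\epsilon+sw'$. That distance is at most the $L^2$ distance between the root densities. Its square is subadditive over coordinates, and coordinate $e$ contributes at most $J_es^2w_e'^2$.

*Part 1.* Fix a small $\delta>0$. For each innovation density $f$, choose $\varphi\in C_c^\infty$ with $0\le\varphi\le\sqrt f$ and $\int\varphi^2\ge1-\delta$. Then $f$ is a mixture in which the density $\varphi^2/\int\varphi^2$ has weight $1-\delta$. Label the sites with $j\neq*$ *smooth* or *rough* according to this mixture, and condition on the labels. Smooth sites have $J_e\le J$, where $J$ depends only on $\delta$ and the laws. By (F1), all rough clusters are almost surely finite.

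Take $w$ from (F4). For a rough cluster $K$, let $G_K$ consist of the rows of $G$ indexed by $K$. It is an integer matrix of norm at most $\Lambda$, and $w_K$ lies in its range. By (F2) there is a vector $b^K$, supported on the columns that meet $K$, with

$$G_Kb^K=w_K,\qquad\|b^K\|\le\Lambda^{|K|}\|w_K\|.$$

The sites of a column of $G$ are mutually adjacent, so no column meets two rough clusters. Hence $w'=w-G\sum_Kb^K$ is a finite combination of columns that vanishes on every rough site. Moreover,

$$\mathbb E\|w-w'\|^2\le\Lambda^2\sum_ew_e^2\sum_{m\ge1}(C\delta\Lambda^2)^m\le C\delta .$$

Outside an event of probability $C\delta$, we have $\|w-w'\|\le1/4$. Then $\|w'\|\le2$, and $L(w')\ge\sqrt v/2$ by (F4). Now (2) gives

$$\Pr(|L-\hat L|\le c\sqrt v)\le C\delta+12c\sqrt J .$$

Choose $\delta$ small, and then $c$.

*Part 2.* Each spike-and-slab law is a mixture in which a density with a $C_c^\infty$ square root has positive weight. Label the corresponding sites smooth. Condition on the labels and on the other summand of $\epsilon_*$.

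Take $w$ from (F4), with paths $u_j$, and define new paths as follows.

- For $j\ge1$, let $u'_j(t)=u_j(s)$, where $s\le t$ is the last time in the phase of $t$ at which $(j,s)$ is smooth.
- Let $u_0'$ interpolate $u_0$ linearly between the knots $\{s-1:(0,s)\text{ is smooth}\}$.
- Let $u'_*=-\sum_{j\ne*}u_j'=-\sum_{j\ne*}(u'_j-u_j)$.

These paths are finitely supported and sum to zero. The vector $w'=(D_ju_j')_j$ is supported on smooth and irregular sites.

On a gap of $g$ steps between consecutive smooth sites of the trend, or of one seasonal phase, the sum of $(u'_j-u_j)^2$ is at most $g^4$ times the sum of $w_e^2$ over the gap. Gap lengths have geometric tails, so $\mathbb E\|u'-u\|^2$ is bounded in terms of $P$ and the laws. With probability at least $1-\gamma/2$, both $\|w'\|$ and $|L(w')-L(w)|$ are therefore at most a constant $C'$, depending only on $P$, $\gamma$ and the laws.

By Proposition 1, on this event $L(w')\ge\sqrt v/2$ once $n\ge n_0$. Irregular sites have $J_e=1/(4\sigma^2)$. Since $\sigma\le1$, inequality (2) with $r=c\sigma\sqrt v$ and $c$ small completes the proof. ∎

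### A.5 Proof of Theorem 3

Put $\kappa=\alpha^{-1}\log(1/\delta)$. Define $\phi(0)=0$ and $\phi(x)=\kappa+\log(1+|x|)$ for $x\ne0$. Let

$$\bar\epsilon_e=\epsilon_e\mathbf 1\{|\epsilon_e|>\lambda\},\qquad\Phi(K)=\sum_{e\in K}\phi(\bar\epsilon_e).$$

The hypothesis and independence give

$$\mathbb E\,e^{\alpha\Phi(K)}\le2^{|K|}. \tag{3}$$

**Step 1: heavy sets are rare.** Call a finite connected set $K$ *heavy* if $\Phi(K)\ge\kappa|K|/2$. By (3), this has probability at most $(2\delta^{1/2})^{|K|}$. Let $\mathcal R$ be the union of all heavy sets. It contains the support of $\bar\epsilon$.

Suppose the cluster of $e$ in $\mathcal R$ contains a site at distance at least $r$ from $e$. Take a shortest chain of heavy sets joining the two sites, in which consecutive sets overlap or are adjacent. No site lies in three of these sets. Their union $U$ is connected, has at least $r+1$ sites, and satisfies $\Phi(U)\ge\kappa|U|/4$. By (F1) and (3), for small $\delta_0$ this event has probability at most

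$$\sum_{m>r}(C\delta^{1/4})^m\le2^{-r}. \tag{4}$$

In particular, all clusters of $\mathcal R$ are almost surely finite.

**Step 2: the decoder.** Among finitely supported $x$ with

$$|z_t-(Mx)_t|\le\Lambda\lambda\qquad\text{for }|t|\le N,$$

minimize $\sum_e\phi(x_e)$. The restriction of $\bar\epsilon$ to the sites in these rows is feasible. The cost is lower semicontinuous and coercive on these finitely many sites, so the minimizers form a nonempty compact set. Let $x^N$ be the lexicographically least one, for a fixed order of the sites.

Let $x$ be any minimizer, and let $K$ be a cluster of $\operatorname{supp}x\cup\operatorname{supp}\bar\epsilon$. It is finite. No row meets two clusters, so replacing $x$ by $\bar\epsilon$ on $K$ preserves feasibility. Hence

$$\sum_{e\in K}\phi(x_e)\le\Phi(K). \tag{5}$$

Each site of $K$ contributes at least $\kappa$ to one side of (5), so $K$ is heavy.

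All minimizers are thus supported in $\mathcal R$, and the problem splits over the clusters of $\mathcal R$. On each cluster, $x^N$ stops changing once the window contains all the rows that meet it. So $x=\lim_Nx^N$ exists and is a function of $z$. Every cluster $K$ of $\operatorname{supp}x\cup\operatorname{supp}\bar\epsilon$ is heavy and satisfies (5).

**Step 3: the error on one cluster.** Let $K$ be such a cluster. Put $m=|K|$ and $\xi=(\bar\epsilon-x)\mathbf 1_K$. At most $\Lambda m$ rows meet $K$, and $|M\xi|\le2\Lambda\lambda$ in each. By (5),

$$\prod_{e\in K}(1+|\xi_e|)\le e^{2\Phi(K)} .$$

Let $K'$ hold the $\min(m,d-1)$ entries of $\xi$ that are largest in absolute value, with ties broken by the fixed order. The other entries are at most $\rho_K$ in absolute value, where $\rho_K=0$ if $m<d$ and $\rho_K=e^{2\Phi(K)/d}$ otherwise.

Let $w^K$ be the orthogonal projection of $\xi\mathbf 1_{K'}$ onto the solutions of $Mw=0$ supported in $K'$. By (F2), $\|\xi\mathbf 1_{K'}-w^K\|\le\Lambda^m\|M(\xi\mathbf 1_{K'})\|$. It follows that

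$$\|\xi-w^K\|\le C^m(\lambda+\rho_K).$$

Define the residual $\eta=\epsilon-x-\sum_Kw^K$. Then $|\eta_e|\le C^m(\lambda+\rho_K)$ on $K$, and $|\eta_e|\le\lambda$ outside all the clusters.

Since $4.2/d=\frac{14}{15}\alpha$, inequality (3) gives, for each fixed connected set $K$ of size $m$,

$$\mathbb E[\rho_K^{2.1};\,K\text{ heavy}]\le e^{-\alpha\kappa m/30}\,2^m=(2\delta^{1/30})^m.$$

Summing over the connected sets that contain $e$,

$$\mathbb E|\eta_e|^{2.1}\le C\lambda^{2.1}+\sum_{m\ge d}(C\delta^{1/30})^m\le C\lambda^{2.1}+2\delta^{d/40}.$$

Therefore $\|\eta_e\|_{2.1}\le\beta:=C(\lambda+\delta^{d/100})$.

**Step 4: decorrelation.** Resample all innovations at distance greater than $r$ from $e$. Suppose that, in both configurations, the cluster of $e$ in $\mathcal R$ is empty or lies within distance $r-1$ of $e$. Each of the two clusters is then a union of sets that are heavy in both configurations, so the clusters coincide. The rows that meet them involve no resampled site. Hence $\eta_e$ is unchanged.

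By (4), this fails with probability at most $2^{1-r}$. By Jensen's and Hölder's inequalities, $\eta_e$ is within $C\beta\,2^{-r/42}$, in $L^2$, of its conditional mean given the innovations in the ball of radius $r$. Disjoint balls are independent. Thus $|\operatorname{Cov}(\eta_e,\eta_f)|\le C\beta^22^{-r/42}$ whenever $e$ and $f$ are more than $2r$ apart. Balls grow polynomially by (F1), so

$$\sup_e\sum_f|\operatorname{Cov}(\eta_e,\eta_f)|\le C\beta^2. \tag{6}$$

**Step 5: the estimator.** With $h$ and $a$ from (F5), put

$$\hat L=\langle h,z\rangle+\langle a,x\rangle+\mathbb E\langle a,\eta\rangle .$$

Since $L=\langle h,z\rangle+\langle a,\epsilon\rangle$ and $Mw^K=0$,

$$L-\hat L=\langle a,\eta-\mathbb E\eta\rangle+\sum_KL(w^K).$$

By (6) and (F5), the first term has variance at most $C\beta^2v$. Each $w^K$ has size less than $d$ and is supported in a heavy set. By (F3), the second term is nonzero with probability at most $\sum_{m\ge3}(C\delta^{1/2})^m\le C\delta^{3/2}$. Chebyshev's inequality completes the proof. ∎

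### A.6 Proof of Corollaries 3.1 and 3.2

The lower bounds are Theorem 2. For the upper bounds, note that $d\ge5$ gives $\alpha\le0.9$.

For Corollary 3.1, choose $\delta\le\delta_0$ with $C\delta^{3/2}\le\gamma/2$. By dominated convergence, $\mathbb E[(1+|\epsilon_e|/b)^{0.9};|\epsilon_e|>b]\le\delta$ for a large constant $b$. Apply Theorem 3 to $y/b$ with $\lambda=1$. Horseshoe and horseshoe+ variables are products of a Gaussian and independent half-Cauchy variables, so they have all moments of order below one.

For Corollary 3.2, take $\delta=\sqrt p$ and $\lambda=b\sigma$. The event that a slab is drawn contributes $O(p)$ to the moment condition. The Gaussian tail contributes at most $p$ once $b=b(p)$ is large, uniformly in $\sigma\le1$. For small $p$, Theorem 3 applies with $C\delta^{3/2}\le\gamma/2$, and $\lambda+\delta^{d/100}\le(b+1)\sigma$. ∎

### A.7 Proof of Theorem 4

*Upper bound.* Let $A=\operatorname{supp}\epsilon$. There are countably many finitely supported rational vectors $h$, and the slabs have densities. So almost surely, for all such $h$,

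$$\langle h,z\rangle=0\iff M^\top h\text{ vanishes on }A .$$

Let $\hat A$ be the set of sites at which $M^\top h$ vanishes for every such $h$ with $\langle h,z\rangle=0$. It is determined by $z$ and contains $A$.

A site that is neither in $A$ nor adjacent to it lies in a row that misses $A$, so it is not in $\hat A$. An infinite cluster of $\hat A$ would thus give an infinite path in $A$ with steps of length at most 3. Degrees are bounded, so for $p\le p_0(P)$ all clusters of $\hat A$ are almost surely finite.

The estimator outputs $\langle h,z\rangle$ for the first rational $h$, in a fixed enumeration, with $M^\top h=\ell$ on $\hat A$. It is exact whenever such an $h$ exists.

Let $F$ be the finite union of the clusters of $\hat A$ that meet $\operatorname{supp}\ell$. The rows meeting $F$ miss $\hat A\setminus F$. By linear algebra over $\mathbb Q$, a suitable $h$ supported on these rows exists unless some ambiguity supported in $F$ has $L(w)\ne0$.

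Every column of $M$ indexed by $F$ lies in the span of the columns indexed by $A\cap F$. Otherwise a rational combination of the rows meeting $F$ would vanish on $A$ but not at that site, which would exclude the site from $\hat A$.

Choose a basis among the columns indexed by $A\cap F$. Expressing each remaining column of $F$ in this basis gives a family that spans the ambiguities supported in $F$. Each member has at most one site outside $A$. Each also has minimal support, which is therefore connected.

Failure thus requires a connected ambiguity with $L(w)\ne0$ and at most one site outside $A$. A given set of size $m$ has at most one site outside $A$ with probability at most $mp^{m-1}$. For $m<d$ we count the sets by (F3). For $m\ge d$ we use (F1) and $|\operatorname{supp}\ell|=n$. This gives

$$\Pr(\hat L\ne L)\le\sum_{m\ge3}C^mmp^{m-1}+n\sum_{m\ge d}C^mmp^{m-1}\le Cp^2+n(Cp)^{d-1}.$$

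*Lower bound.* Take $w$ and $i$ from (1), with $w$ of size $d$. The translates of $w$ by $0,k_i,\dots,(n-1)k_i$ have disjoint supports, which we call *blocks*. Each translate has $L=1$. Choose $b,s>0$ such that every slab density is at least $b$ on $[-2s,2s]$.

On one block, number the sites $1,\dots,d$. Let $U$ be uniform on $[-s,s]^{d-1}\times\{0\}$, and put $U'=U-U_1w_1w$. Since the entries of $w$ are $\pm1$, we have $U'_1=0$ and $\|U'\|_\infty\le2s$. The map $(U_1,\dots,U_{d-1})\mapsto(U'_2,\dots,U'_d)$ preserves volume.

The laws of $U$ and $U'$ live on different coordinate hyperplanes. The law of the block therefore dominates $\theta\{\operatorname{law}(U)+\operatorname{law}(U')\}$, where

$$\theta=(1-p)(2sbp)^{d-1}\ge(sbp)^{d-1}.$$

We may thus generate each block, independently with probability $2\theta$, by drawing $U$ and tossing a fair coin between $U$ and $U'$.

Let $Z$ be the number of blocks generated in this way, and condition on everything except their coins. The coins change $\epsilon$ only by ambiguities, so they do not affect $\hat L$. Almost surely their $2^Z$ outcomes give distinct values of $L$. Hence

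$$\Pr(\hat L=L)\le\mathbb E\,2^{-Z}=(1-\theta)^n,$$

which proves the claim with $c=sb$. ∎
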